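\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}

\title{Error Bounds for Flow Matching without the Exact Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Flow matching generates samples by solving an ordinary differential equation (ODE) whose velocity field is fitted by least squares. Benton, Deligiannidis and Doucet bounded the 2-Wasserstein error of this sampler by the $L^2$ error of the fit, multiplied by a power of the ratio of the largest and smallest noise levels. Their proof and its later simplifications compare the learned flow with an exact flow, and so rest on a uniqueness theorem for the continuity equation, which identifies the marginals of the exact flow. We give a short, self-contained proof that removes this part of the argument. At each time we couple the learned flow directly to the interpolant used in training, and a single conditional expectation yields the error estimate. We recover the theorem with the same constants and fewer assumptions. The fact that the exact flow has the right marginals follows as the case of zero error.
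\end{abstract}

\section{Introduction}

Flow matching learns to transport a reference distribution $\pi_0$ to a target distribution $\pi_1$ \citep{lipman2023, liu2023, albergo2023building}. One joins samples of the two distributions by a random path $X$, fits a field $v_\theta$ to the conditional mean velocity $v^X$ of that path, and samples by running the flow $Y$ of $v_\theta$. The main theorem of \citet[Theorem 3]{benton2024} concerns data satisfying a regularity condition with parameter $\lambda$. It gives an explicit class of Lipschitz fields that contains $v^X$, and shows that any $v_\theta$ in this class with $L^2$ error $\varepsilon$ satisfies
\begin{equation*}
    W_2\big(\Law(Y_1), \Law(X_1)\big) \leq C^{\lambda^{1/2}} \varepsilon \left(\frac{\gamma_{\max}}{\gamma_{\min}}\right)^{2\lambda}.
\end{equation*}
Here $\gamma_{\max}$ and $\gamma_{\min}$ are the extreme noise levels along the path, and $C$ is explicit.

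This inequality involves only $X$ and $Y$. The proofs known to us introduce a third process, the exact flow of $v^X$, and have four steps:
\begin{enumerate}
    \item[(a)] construct the exact flow, or assume that it exists and is unique;
    \item[(b)] check that its marginals and those of $X$ solve the same continuity equation;
    \item[(c)] prove uniqueness for that equation, so that the marginals agree;
    \item[(d)] bound the distance between the exact flow and $Y$ by Gr\"onwall's inequality.
\end{enumerate}
Step (c) is the deepest, and is usually imported from the literature.

We show that (a), (b) and (c) can all be dropped, by applying step (d) to $X$ itself. The apparent obstacle is that the velocity $\dot X_t$ differs from $v^X(X_t,t)$ by a term which is not small. However, this term has mean zero given $X_t$. It therefore contributes nothing to the derivative of $\E\|Y_t - X_t\|^2$, provided that $Y_t$ depends on the path $X$ only through $X_t$. We need this property at just one time, since $W_2$ allows a different coupling for each $t$.

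Theorems \ref{thm:stability}--\ref{thm:total} below recover the theorems with the same numbers in \citet{benton2024}. The proofs use no partial differential equation, no derivative of a flow map and no result from the flow matching literature.

\subsection{Related work}

\paragraph{Error bounds:} \citet{benton2024} carry out step (d) with the Alekseev--Gr\"obner formula and a bound on the Jacobian of the learned flow. The simplest earlier argument we know starts the two flows at the same point and differentiates their distance. See \citet[Proposition 3]{albergo2023building} for a Lipschitz constant that is uniform in time, and \citet[Lemma 1]{stephanovitch2026} and \citet[Proposition 3.4]{gao2026} for time-dependent one-sided constants. That calculation is short, but it measures the velocity error along the exact flow, so (a)--(c) are still needed to reach the training loss. \citet{benton2024} assume (a) and take (b) and (c) from \citet{liu2023}, while \citet[Lemma 3.3]{gao2026} establish the exact flow and its marginals separately. The standard proofs of (c) use either the superposition principle or, for Lipschitz fields, duality with a backward transport equation \citep[Sections 8.1--8.2]{ambrosio2008}. We keep the Gr\"onwall calculation of these works. Our saving is the removal of (a)--(c).

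\paragraph{Derivatives of the Wasserstein distance:} Differentiating $W_2$ by fixing an optimal coupling at one time is a classical idea; see \citet[Theorem 8.4.7]{ambrosio2008} and \citet[Theorem 23.9]{villani2009}. \citet{kwon2022} use the resulting formula to prove a differential inequality like ours for score-based models. These results are built on the theory of the continuity equation. Attaching random velocities to an optimal coupling is also a known device \citep{cavagnari2021, chen2023}. Our observation is that in flow matching the interpolant already supplies differentiable paths with the correct marginals, so these ideas can be used directly, without that theory.

\paragraph{Regularity of the velocity:} The gradient of $v^X$ is expressed through conditional covariances by \citet{benton2024} and by \citet{gao2023}, among others. Section \ref{sec:lipschitz} is a condensed form of the calculation of \citet{benton2024}, and we claim no new idea there.

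\section{Background on flow matching}
\label{sec:background}

Let $\pi_0, \pi_1$ be distributions on $\R^d$ with finite second moments, and let $\xi_0 \sim \pi_0$, $\xi_1 \sim \pi_1$ and $Z \sim \mathcal{N}(0, I_d)$ be independent. Given continuously differentiable $\alpha, \beta, \gamma : [0,1] \to \R$, the stochastic interpolant \citep{albergo2023stochastic} and its expected velocity are
\begin{equation*}
    X_t = \alpha_t \xi_0 + \beta_t \xi_1 + \gamma_t Z, \qquad v^X(\x, t) = \E\big[\dot X_t \mid X_t = \x\big].
\end{equation*}
Write $\tilde\pi_0 = \Law(X_0)$ and $\tilde\pi_1 = \Law(X_1)$. These equal $\pi_0$ and $\pi_1$ under the usual boundary conditions $(\alpha_0, \beta_0, \gamma_0) = (1,0,0)$ and $(\alpha_1, \beta_1, \gamma_1) = (0,1,0)$. We impose no boundary conditions, so our statements cover both this case and the case of smoothed endpoints.

Let $v_\theta : \R^d \times [0,1] \to \R^d$ be the learned field. Throughout, $Y$ is a flow of $v_\theta$ started in $\tilde\pi_0$, meaning a process with continuously differentiable paths such that
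\begin{equation*}
    \dot Y_t = v_\theta(Y_t, t), \qquad Y_0 \sim \tilde\pi_0.
\end{equation*}
The generated distribution is $\hat\pi_1 = \Law(Y_1)$.

We write $\|\cdot\|$ for the Euclidean norm and $\|A\|_{L^2} = (\E\|A\|^2)^{1/2}$. For distributions $\mu, \nu$ with finite second moments, $W_2(\mu, \nu)$ is the infimum of $\|A - B\|_{L^2}$ over all couplings of $A \sim \mu$ and $B \sim \nu$. We use two basic facts about it: the infimum is attained, and $W_2$ satisfies the triangle inequality \citep[Theorem 4.1 and Chapter 6]{villani2009}.

\section{Main results}

We first bound the sampling error in terms of the Lipschitz constant of $v_\theta$. We then bound the Lipschitz constant of $v^X$, and finally combine the two estimates. We make two assumptions on the learned field.

\begin{assumption}[$L^2$ error]
\label{ass:error}
The errors $e_t = \|v_\theta(X_t, t) - v^X(X_t, t)\|_{L^2}$ satisfy $\int_0^1 e_t^2 \dd t \leq \varepsilon^2$.
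\end{assumption}

\begin{assumption}[Lipschitz learned field]
\label{ass:lipschitz}
The field $v_\theta(\x,t)$ is continuous in $t \in [0,1]$. For each $t \in (0,1)$ it is $L_t$-Lipschitz in $\x$, where $\int_0^1 L_t \dd t < \infty$.
\end{assumption}

These are Assumptions 1 and 3 of \citet{benton2024}, with differentiability of $v_\theta$ weakened to continuity in time. Integrability of $L_t$ costs nothing, since their bound is vacuous without it. We do not need their Assumption 2, which asks that both $v^X$ and $v_\theta$ generate unique, continuously differentiable flow maps.

\subsection{Coupling the learned flow to the interpolant}

\begin{theorem}
\label{thm:stability}
Under Assumptions \ref{ass:error} and \ref{ass:lipschitz}, the distances $w_t = W_2(\Law(Y_t), \Law(X_t))$ satisfy
\begin{equation*}
    w_t \leq \varepsilon \exp\Big\{\int_0^t L_s \dd s\Big\} \qquad \text{for all } t \in [0,1].
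\end{equation*}
In particular, $W_2(\hat\pi_1, \tilde\pi_1) \leq \varepsilon \exp\{\int_0^1 L_t \dd t\}$.
\end{theorem}

\begin{proof}
We show that $\dot w_t \leq L_t w_t + e_t$ for almost every $t$.

\emph{The derivatives exist.} Put $g_t = 1 + L_t + \|v_\theta(0,t)\|$ and $G_t = \int_0^t g_s \dd s$. Since $\|\dot Y_t\| \leq g_t (1 + \|Y_t\|)$, Gr\"onwall's inequality gives $\|\dot Y_t\| \leq g_t \exp(G_1)(1 + \|Y_0\|)$. Also, $\|\dot X_t\|$ is at most a constant multiple of $\|\xi_0\| + \|\xi_1\| + \|Z\|$. Hence there are square-integrable random variables $M_X, M_Y$ such that for all $s, t$,
\begin{equation}
\label{eq:domination}
    \|X_s - X_t\| \leq M_X |G_s - G_t|, \qquad \|Y_s - Y_t\| \leq M_Y |G_s - G_t|.
\end{equation}
By the triangle inequality, $|w_s - w_t| \leq (\|M_X\|_{L^2} + \|M_Y\|_{L^2}) |G_s - G_t|$, so $w$ is absolutely continuous. Thus $w$ and $G$ are both differentiable at almost every $t \in (0,1)$. Fix such a $t$. By \eqref{eq:domination} and dominated convergence, the difference quotients of $X$ and $Y$ at $t$ converge in $L^2$ to $\dot X_t$ and $\dot Y_t$.

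\emph{The coupling.} Take an optimal coupling of $\Law(X_t)$ and $\Law(Y_t)$, and let $\kappa(\x, \cdot)$ be the conditional law of its second coordinate given the first. Draw the path $X$, then draw $Y_t$ from $\kappa(X_t, \cdot)$, and then draw the path $Y$ from its conditional law given $Y_t$. Both processes keep their laws, and $\|Y_t - X_t\|_{L^2} = w_t$. By construction, $Y_t$ is conditionally independent of the path $X$ given $X_t$, so
\begin{equation}
\label{eq:key}
    \E\big[\dot X_t \mid X_t, Y_t\big] = v^X(X_t, t).
\end{equation}

\emph{The estimate.} Under this coupling, the function $s \mapsto \E\|Y_s - X_s\|^2 - w_s^2$ is nonnegative and vanishes at $s = t$, so its derivative there is zero. Therefore
\begin{align*}
    w_t \dot w_t
    &= \E\big\langle Y_t - X_t,\; v_\theta(Y_t, t) - \dot X_t \big\rangle \\
    &= \E\big\langle Y_t - X_t,\; v_\theta(Y_t, t) - v^X(X_t, t) \big\rangle && \text{by \eqref{eq:key}} \\
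    &\leq w_t \big( \|v_\theta(Y_t, t) - v_\theta(X_t, t)\|_{L^2} + e_t \big) && \text{by Cauchy--Schwarz} \\
    &\leq w_t (L_t w_t + e_t).
\end{align*}
If $w_t > 0$, we divide by $w_t$. If $w_t = 0$, then $t$ minimises $w$ and so $\dot w_t = 0$. In both cases $\dot w_t \leq L_t w_t + e_t$.

Since $w_0 = 0$, Gr\"onwall's inequality now gives $w_t \leq \exp\{\int_0^t L_s \dd s\} \int_0^t e_s \dd s$ for every $t \in [0,1]$. The last integral is at most $\varepsilon$ by Cauchy--Schwarz.
\end{proof}

The field $v^X$ enters this proof only through its definition as a conditional expectation. In particular, the proof applies when there is no exact flow map to compare with. An example is $X_t = t \xi_1$ with $\xi_1$ nonconstant, where all paths leave from the origin and no map sends $\tilde\pi_0$ to $\tilde\pi_1$.

\subsection{Lipschitz continuity of the expected velocity}
\label{sec:lipschitz}

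We use the regularity condition introduced by \citet{benton2024}.

\begin{definition}
\label{def:regular}
Let $\lambda \geq 1$. A random vector $W$ in $\R^d$ is \textbf{$\lambda$-regular} if $\|\Cov(\eta \mid W + \eta = \x)\|_{\op} \leq \lambda \tau^2$ for all $\tau > 0$ and $\x \in \R^d$, where $\eta \sim \mathcal{N}(0, \tau^2 I_d)$ is independent of $W$.
\end{definition}

The next assumption collects their Assumption 4 and the standing hypotheses of their Section 3.2.

\begin{assumption}[Regular data]
\label{ass:data}
We have $\|\xi_0\|, \|\xi_1\| \leq R$ almost surely. For every $t \in [0,1]$, we have $\gamma_t > 0$ and $\alpha_t \xi_0 + \beta_t \xi_1$ is $\lambda$-regular.
\end{assumption}

\begin{theorem}
\label{thm:lipschitz}
Under Assumption \ref{ass:data}, for each $t \in [0,1]$ the field $v^X(\cdot, t)$ is Lipschitz with constant
\begin{equation*}
    K_t = \lambda \frac{|\dot\gamma_t|}{\gamma_t} + \lambda^{1/2} R \, \frac{|\dot\alpha_t| + |\dot\beta_t|}{\gamma_t}.
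\end{equation*}
\end{theorem}

\begin{proof}
Fix $t$ and put $S = (\alpha_t \xi_0 + \beta_t \xi_1)/\gamma_t$ and $D = \dot\alpha_t \xi_0 + \dot\beta_t \xi_1$, so that $X_t = \gamma_t (S + Z)$ and $\dot X_t = D + \dot\gamma_t Z$. Let a subscript $\y$ denote conditioning on $S + Z = \y$. For any bounded function $F$ of $(\xi_0, \xi_1)$, Bayes' rule and then the quotient rule give
\begin{equation}
\label{eq:bayes}
    \E_\y[F] = \frac{\E\big[F \exp\{\langle \y, S \rangle - \|S\|^2/2\}\big]}{\E\big[\exp\{\langle \y, S \rangle - \|S\|^2/2\}\big]},
    \qquad \nabla_\y \E_\y[F] = \Cov_\y(F, S).
\end{equation}
We may differentiate under the expectations because $S$ is bounded. Applying this to $v^X(\gamma_t \y, t) = \dot\gamma_t (\y - \E_\y[S]) + \E_\y[D]$, we obtain
\begin{equation}
\label{eq:gradient}
    \gamma_t \, (\nabla_\x v^X)(\gamma_t \y, t) = \dot\gamma_t \big(I_d - \Cov_\y(S)\big) + \Cov_\y(D, S).
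\end{equation}
By Definition \ref{def:regular} with $\eta = \gamma_t Z$, the matrix $\Cov_\y(S) = \Cov_\y(Z)$ has its eigenvalues in $[0, \lambda]$. As $\lambda \geq 1$, the first term on the right of \eqref{eq:gradient} has operator norm at most $\lambda |\dot\gamma_t|$. As $\|D\| \leq R(|\dot\alpha_t| + |\dot\beta_t|)$, Cauchy--Schwarz bounds the operator norm of the second by $\lambda^{1/2} R (|\dot\alpha_t| + |\dot\beta_t|)$. Hence $\|\nabla_\x v^X(\x, t)\|_{\op} \leq K_t$ for all $\x$.
\end{proof}

\subsection{The polynomial error bound}

Let $\mathcal{V}$ be the class of fields that are $K_t$-Lipschitz in $\x$ for every $t \in [0,1]$.\footnote{The definition of $K_t$ printed just before Theorem 3 of \citet{benton2024} divides $|\dot\alpha_t|$ and $|\dot\beta_t|$ by $\alpha_t$ and $\beta_t$. We read this as a misprint, since their Lipschitz estimate, their constant $C$ and their proof all divide by $\gamma_t$.} Let $\gamma_{\min}$ and $\gamma_{\max}$ be the minimum and maximum of $\gamma$ on $[0,1]$, and set
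\begin{equation*}
    C = \exp\Big\{ R \int_0^1 \frac{|\dot\alpha_t| + |\dot\beta_t|}{\gamma_t} \dd t \Big\}.
\end{equation*}

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:error}--\ref{ass:data} hold and let $\gamma$ be concave. Then $v^X \in \mathcal{V}$, and whenever $v_\theta \in \mathcal{V}$,
\begin{equation*}
    W_2(\hat\pi_1, \tilde\pi_1) \leq C^{\lambda^{1/2}} \varepsilon \left(\frac{\gamma_{\max}}{\gamma_{\min}}\right)^{2\lambda}.
\end{equation*}
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{thm:lipschitz}. A concave function is monotone on each side of a maximiser, so
\begin{equation*}
    \int_0^1 \frac{|\dot\gamma_t|}{\gamma_t} \dd t = \log\frac{\gamma_{\max}}{\gamma_0} + \log\frac{\gamma_{\max}}{\gamma_1} \leq 2 \log\frac{\gamma_{\max}}{\gamma_{\min}}.
\end{equation*}
The bound is now Theorem \ref{thm:stability} with $L_t = K_t$.
\end{proof}

We can also measure the error against the unsmoothed target.

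\begin{theorem}
\label{thm:total}
In the setting of Theorem \ref{thm:main}, suppose that $v_\theta \in \mathcal{V}$ and $(\alpha_1, \beta_1, \gamma_1) = (0, 1, \gamma_{\min})$. Then
\begin{equation*}
    W_2(\hat\pi_1, \pi_1) \leq C^{\lambda^{1/2}} \varepsilon \left(\frac{\gamma_{\max}}{\gamma_{\min}}\right)^{2\lambda} + \sqrt{d} \, \gamma_{\min}.
\end{equation*}
\end{theorem}

\begin{proof}
We have $W_2(\tilde\pi_1, \pi_1) \leq \|X_1 - \xi_1\|_{L^2} = \sqrt{d}\,\gamma_{\min}$. Apply the triangle inequality and Theorem \ref{thm:main}.
\end{proof}

This completes the proof of the error bounds. We note that the identity of marginals, on which the earlier proofs rest, is now a consequence.

\begin{corollary}
Under Assumption \ref{ass:data}, the flow of $v^X$ started in $\tilde\pi_0$ exists and has law $\Law(X_t)$ at each time $t$.
\end{corollary}

\begin{proof}
The field $v^X$ is continuous by \eqref{eq:bayes} and is uniformly Lipschitz in $\x$ by Theorem \ref{thm:lipschitz}, so its flow exists by the Picard--Lindel\"of theorem. Apply Theorem \ref{thm:stability} with $v_\theta = v^X$ and $\varepsilon = 0$.
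\end{proof}

\section{Application to probability flow ODEs}

The probability flow ODEs of \citet{song2021} correspond to $\alpha \equiv 0$, with $Z$ serving as the reference variable. A scalar multiple of a $\lambda$-regular vector is $\lambda$-regular, so the last part of Assumption \ref{ass:data} holds as soon as $\xi_1$ is $\lambda$-regular.

The same calculation gives the sharper Lipschitz bound of \citet[Theorem 5]{benton2024} for this case. When $\beta_t \neq 0$ we have $D = (\gamma_t \dot\beta_t / \beta_t) S$, so the last term in \eqref{eq:gradient} also has operator norm at most $\lambda \gamma_t |\dot\beta_t / \beta_t|$. Hence $v^X(\cdot, t)$ is Lipschitz with constant
\begin{equation*}
    K_t' = \lambda \frac{|\dot\gamma_t|}{\gamma_t} + m_t, \qquad m_t = \min\Big\{ \lambda \frac{|\dot\beta_t|}{|\beta_t|}, \; \lambda^{1/2} R \, \frac{|\dot\beta_t|}{\gamma_t} \Big\},
\end{equation*}
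where the first entry of the minimum is read as $+\infty$ if $\beta_t = 0$. If $\gamma$ is decreasing and $v_\theta$ satisfies Assumptions \ref{ass:error} and \ref{ass:lipschitz} with $L_t = K_t'$, then Theorem \ref{thm:stability} gives
\begin{equation*}
    W_2(\hat\pi_1, \tilde\pi_1) \leq \varepsilon \left(\frac{\gamma_0}{\gamma_1}\right)^{\lambda} \exp\Big\{\int_0^1 m_t \dd t\Big\}.
\end{equation*}
For the variance-exploding schedule $\beta \equiv 1$, the exponential factor equals one.

\section{Conclusion}

We have proved the flow matching error bound of \citet{benton2024}, with its original constants, by comparing the learned flow directly with the interpolant. The conditional expectation \eqref{eq:key} replaces the construction of the exact flow, the continuity equation and the uniqueness theorem for that equation. As a result, the stability estimate needs no assumption on the exact flow and no differentiability of the learned field. The bound itself is unchanged, and we have not addressed whether its exponential dependence on $\lambda$ can be improved.

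\begin{thebibliography}{99}

\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo2023building}
M.~S. Albergo and E.~Vanden-Eijnden.
Building normalizing flows with stochastic interpolants.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Albergo et~al.(2023)]{albergo2023stochastic}
M.~S. Albergo, N.~M. Boffi, and E.~Vanden-Eijnden.
Stochastic interpolants: A unifying framework for flows and diffusions.
arXiv:2303.08797, 2023.

\bibitem[Ambrosio et~al.(2008)]{ambrosio2008}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, second edition, 2008.

\bibitem[Benton et~al.(2024)]{benton2024}
J.~Benton, G.~Deligiannidis, and A.~Doucet.
Error bounds for flow matching methods.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:2305.16860.

\bibitem[Cavagnari et~al.(2021)]{cavagnari2021}
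G.~Cavagnari, G.~Savar\'e, and G.~E. Sodini.
Dissipative probability vector fields and generation of evolution semigroups in Wasserstein spaces.
arXiv:2108.06729, 2021.

\bibitem[Chen et~al.(2023)]{chen2023}
S.~Chen, Q.~Li, O.~Tse, and S.~J. Wright.
Accelerating optimization over the space of probability measures.
arXiv:2310.04006, 2023.

\bibitem[Gao and Jiao(2026)]{gao2026}
Y.~Gao and Y.~Jiao.
Optimal rates for distribution learning with flow matching on compact domains.
arXiv:2612.24225, 2026.

\bibitem[Gao et~al.(2023)]{gao2023}
Y.~Gao, J.~Huang, and Y.~Jiao.
Gaussian interpolation flows.
arXiv:2311.11475, 2023.

\bibitem[Kwon et~al.(2022)]{kwon2022}
D.~Kwon, Y.~Fan, and K.~Lee.
Score-based generative modeling secretly minimizes the Wasserstein distance.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2212.06359.

\bibitem[Lipman et~al.(2023)]{lipman2023}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
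Flow matching for generative modeling.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Liu et~al.(2023)]{liu2023}
X.~Liu, C.~Gong, and Q.~Liu.
Flow straight and fast: Learning to generate and transfer data with rectified flow.
In \emph{International Conference on Learning Representations}, 2023. arXiv:2209.03003.

\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole.
Score-based generative modeling through stochastic differential equations.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem[St\'ephanovitch(2026)]{stephanovitch2026}
A.~St\'ephanovitch.
Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities.
arXiv:2604.06065, 2026.

\bibitem[Villani(2009)]{villani2009}
C.~Villani.
\emph{Optimal Transport: Old and New}.
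Springer, 2009.

\end{thebibliography}

\end{document}
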